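\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\rev}{rev}

\title{The Online Cost of Moore's Greedy Algorithm:\\ Tiers and Amortization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moore's greedy algorithm for minimizing the number of late jobs scans $n$ jobs from shortest to longest and accepts each job that keeps the accepted set feasible. Menezes and Plaxton recently showed that each decision can be made in worst-case $O(\log n)$ time, and that the scan splits into one matroid problem for each tier of equal processing times. We determine how far their time bound can be improved by implementations that decide each job before seeing the next and never err. We assume polynomially bounded integer data, $\Theta(\log n)$-bit words, and a list of at most $n$ possible deadlines that is known in advance. Our lower bounds are unconditional cell-probe bounds that allow randomization. Our upper bounds are deterministic.

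Our first result is that for inputs with at most $k$ tiers, where $2\le k\le n$, the optimal worst-case time per job is
\[
\Theta\!\left(\frac{\log n}{\log(2\log n/\log k)}\right).
\]
Thus the $O(\log n)$ bound is optimal exactly when $k=n^{\Omega(1)}$.

Our second result is that, with no limit on the number of tiers, amortized time $a$ and worst-case time $t\ge a$ can be attained together, up to constant factors, if and only if $a\log(2t/a)=\Omega(\log n)$. In particular, the scan can be run in linear total time, but only by spending $n^{\Omega(1)}$ time on some job. Moreover, an implementation that leaves its memory unchanged on every rejection needs $\Omega(n\log n)$ total time.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the scheduling problem $1\mid\mid\sum U_j$, each of $n$ jobs has a deadline and a processing time, one machine becomes available at time zero, and the goal is to complete as many jobs as possible on time. A set of jobs is feasible if all of its members can be completed on time. Moore~\cite{Moore} showed that a largest feasible set can be found greedily: scan the jobs in shortest-job-first (SJF) order, and accept a job whenever it is feasible together with the jobs accepted so far. After sorting, the algorithm amounts to a sequence of $n$ feasibility queries.

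Moore spends up to linear time on a query. Zhao and Yuan reduced this to amortized $O(\log n)$ time, using a data structure that reorganizes itself even when a job is rejected (see the account in~\cite[Sec.~3.2]{MP}). Menezes and Plaxton~\cite{MP} obtained worst-case $O(\log n)$ time with an augmented binary search tree, and gave a variant in which rejections do not modify the tree. They also showed that the algorithm solves one nested matroid problem for each \emph{tier}, that is, for each class of jobs with a common processing time. Both data structures are online, in that they decide each job without looking at later jobs.

This work raises two questions. Is logarithmic worst-case time necessary, and does the answer depend on the number of tiers? And is there a price for the two guarantees that distinguish the search tree from the Zhao-Yuan structure, namely a worst-case bound and read-only rejections?

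{\bf Our contributions.} We answer both questions with matching bounds. We work with online, zero-error implementations, integer data bounded by a polynomial in $n$, words of $\Theta(\log n)$ bits, and a list of possible deadlines that is known in advance. The lower bounds count only memory accesses, so they are not evaded by hashing or word-level parallelism.

Our first contribution is the optimal worst-case time as a function of the number of tiers. A single tier can be handled in $O(\log\log n)$ time per job by a standard method: with processing time $p$, a job with deadline $d$ takes the last free slot among $1,\ldots,\min(n,\lfloor d/p\rfloor)$, and the free slots are kept in a van Emde Boas tree~\cite{vEB}. For at most $k$ tiers, where $2\le k\le n$, we prove that the optimal time is
\begin{equation}
\label{eq:main}
\Theta\!\left(\frac{\log n}{\log(2\log n/\log k)}\right)
\end{equation}
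(Theorems~\ref{thm:tierLower} and~\ref{thm:tierUpper}). So a second tier already raises the cost to $\Theta(\log n/\log\log n)$. The search tree of~\cite{MP} is optimal for $k=n^{\Omega(1)}$, and our data structure is asymptotically faster for every $k=n^{o(1)}$.

Our second contribution is the trade-off between amortized time $a$ and worst-case time $t\ge a$ when the number of tiers is unrestricted. The optimal curve is
\[
a\log(2t/a)=\Theta(\log n)
\]
(Theorems~\ref{thm:tradeLower} and~\ref{thm:tradeUpper}). Constant amortized time is therefore attainable, but it forces $t=n^{\Omega(1)}$. Conversely, a worst-case bound of $O(\log n)$ forces the total time up from $O(n)$ to $\Omega(n\log n)$. Read-only rejections have the same effect, even in the absence of any worst-case bound (Corollary~\ref{cor:readOnly}). Each of the two guarantees thus costs a full logarithmic factor. More generally, if $t$ only bounds the average time over runs of $L$ consecutive jobs, then $\log n$ is replaced by $\log(2n/L)$.

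The closest earlier results concern dynamic partial sums. Fredman and Saks~\cite{FS} proved an $\Omega(\log n/\log\log n)$ bound, which Husfeldt and Rauhe~\cite{HR} extended to threshold queries. Cohen et al.~\cite{Cohen} used a bound of this kind, with a single query at the end of the input, to obtain a worst-case lower bound for a sampling problem. P\u{a}tra\c{s}cu and Demaine~\cite{PD} proved the trade-off $t_u\log(t_q/t_u)=\Omega(\log n)$ between update and query time. Their bound is amortized, whereas our problem has constant amortized complexity, since a long job can never be followed by a short one. We transfer their argument by placing the queries on side branches of the input. We use their ideas of information transfer, bit-reversal orders and separators, together with the random query time of P\u{a}tra\c{s}cu and Tarni\c{t}\u{a}~\cite{PT}.

P\u{a}tra\c{s}cu and Demaine also showed that partial sums with $\delta$-bit increments and $w$-bit words cost $\Theta(\log n/\log(w/\delta))$. Bound~\eqref{eq:main} has this form with $\delta=\log k$, but neither of their constructions applies. Their hard inputs draw a fresh increment at every update, while an SJF sequence with $k$ tiers changes its processing time only $k-1$ times. A direct embedding gives only $\Omega(\log k)$. We instead spread the tiers over a sequence of ever shorter phases, each cut off at a random time, and show that one final job must pay for all of the phases. For example, when $\log k=\log n/\log\log n$, this gives $\Omega(\log n/\log\log\log n)$. In the other direction, their data structure needs small increments, while our processing times are arbitrary words.

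Section~\ref{sec:prelims} fixes the model. Section~\ref{sec:hard} constructs the hard inputs. Section~\ref{sec:trade} proves the trade-off, which is the simpler application, and Section~\ref{sec:tiers} proves~\eqref{eq:main}. Section~\ref{sec:concs} mentions what remains open, and Appendix~\ref{sec:two} treats two tiers.

\section{Preliminaries}
\label{sec:prelims}

Logarithms are binary unless a base is shown, and $n$ is sufficiently large. A job $\alpha$ has deadline $\alpha.d$ and processing time $\alpha.p$. For any job-set $X$ and any real $d\ge0$, we define
\[
W_X(d)=\sum_{\alpha\in X:\,\alpha.d\le d}\alpha.p,
\qquad
s_X(d)=\min_{z\ge d}\,\bigl(z-W_X(z)\bigr).
\]
The \emph{slack} $s_X$ is nondecreasing, and it is nonnegative if $X$ is feasible. If $X$ is feasible, then $X+\alpha$ is feasible if and only if $s_X(\alpha.d)\ge\alpha.p$~\cite[Lem.~2.3]{MP}.

\begin{lemma}
\label{lem:compose}
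Let $X$ and $Y$ be disjoint job-sets. Then
\[
s_{X\cup Y}(d)=\min\Bigl(s_X(d)-W_Y(d),\ \min_{\alpha\in Y:\,\alpha.d>d}\bigl(s_X(\alpha.d)-W_Y(\alpha.d)\bigr)\Bigr).
\]
In particular, for a single new job $\alpha$ with $p=\alpha.p$ and $x=s_X(\alpha.d)$, we have $s_{X+\alpha}=\phi\circ s_X$, where $\phi$ is the nondecreasing function $\phi(y)=\max(\min(y,x-p),\,y-p)$.
\end{lemma}
\begin{proof}
Since $W_Y$ is nondecreasing,
\[
s_{X\cup Y}(d)=\min_{d\le e\le z}\bigl(z-W_X(z)-W_Y(e)\bigr)=\min_{e\ge d}\bigl(s_X(e)-W_Y(e)\bigr).
\]
Since $s_X$ is nondecreasing, the last minimum is attained at $e=d$ or at a deadline of $Y$. For $Y=\{\alpha\}$, the formula gives $s_X(d)-p$ if $d\ge\alpha.d$, and $\min(s_X(d),x-p)$ otherwise. In both cases this is $\phi(s_X(d))$.
\end{proof}

An \emph{implementation} first preprocesses $n$ and a list of deadlines $d_1<\cdots<d_m$, where $m\le n$. An \emph{input} is a sequence of at most $n$ jobs with nondecreasing processing times. A job with deadline $d_j$ and processing time $p$ is presented as the pair $(j,p)$. The implementation must report whether the greedy algorithm accepts this job before it receives the next one. Deadlines and processing times are positive integers no larger than $n^6$; any larger constant exponent would do as well. Words have $w=\Theta(\log n)$ bits, with $w\ge8\log n$. When the number of tiers is bounded by $k$, the implementation knows $k$.

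Our upper bounds are deterministic, hold on the word RAM, and use $O(n)$ preprocessing time. We use the fact that the highest or lowest set bit of a word can be found in constant time~\cite{FW}.

Our lower bounds hold in the cell-probe model. The memory has $2^w$ cells of $w$ bits, and nothing else persists from one job to the next. A \emph{probe} reads a cell and may then overwrite it. Preprocessing and computation are free. The implementation may toss fresh coins during preprocessing and for each job, but its answers must always be correct. Its \emph{time} on any part of a fixed input is the expected number of probes made there. The \emph{source} of a probe is the job, if any, that most recently wrote the probed cell.

\section{A Family of Hard Inputs}
\label{sec:hard}

\subsection{Fillers, Tests, and Phases}

Let $m$ be the largest power of two that is at most $n/2$, and put $d_j=jn^5$. A hard input begins with at most $m$ jobs of processing time at most $n^3$, called \emph{fillers}. Their total processing time is less than $n^4$, so all of them are accepted. If $X$ is the set of fillers, then
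\[
s(j):=s_X(d_j)=d_j-W_X(d_j).
\]
This quantity is increasing in $j$ and exceeds $n^3$.

Fix a power of two $L\le m$. A \emph{test} is a residue class modulo $m/L$ in $\{1,\ldots,m\}$. To \emph{run} a test after the fillers is to present the $L$ jobs $(j,s(j)+1)$, for $j$ in the class, in increasing order of $j$. The result is a legal input, and all $L$ jobs are rejected.

The fillers are random. Fix integers $\lambda\ge1$ and $\kappa\ge2$ such that $M=\kappa^\lambda$ lies in $[n,n^2]$. A \emph{phase} has two parameters $q$ and $R$, which are powers of two with $q,R\ge2$ and $qR\le m$. It consists of \emph{rounds} $0,\ldots,R-1$. Round $i$ has the $q$ \emph{sites}
\[
1+\bigl(zR+\rev(i)\bigr)\frac{m}{qR}\qquad(0\le z<q),
\]
where $\rev(i)$ is obtained by reversing the $\log R$ bits of $i$. Each site $j$ receives an independent uniform \emph{label} from $\{0,\ldots,M-1\}$. If the base-$\kappa$ digits of the label are $x_0,\ldots,x_{\lambda-1}$, then the site contributes the $\lambda$ fillers
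\[
(j,\ cM+x_\nu\kappa^\nu)\qquad(0\le\nu<\lambda),
\]
where $c\ge1$ is the serial number of the round within the whole input. The fillers of a round are presented in SJF order. Their processing times lie in $[cM,(c+1)M)$, so the whole sequence is in SJF order. A round uses at most $\lambda\kappa$ tiers, however large $q$ is. The total processing time contributed by a site is $\lambda cM$ plus its label.

Each phase is \emph{cut}: we draw $\tau$ independently and uniformly from $\{R/2+1,\ldots,R\}$ and present only rounds $0,\ldots,\tau-1$. The filler sequence is a concatenation of cut phases, with parameters such that even the uncut phases have at most $m$ fillers in all.

The \emph{age} of round $i$ in its phase is $\tau-i$. For any integer $x\geq1$ and any power of two $\ell$ with $x+\ell\le R/2$, the \emph{window} $(x,\ell)$ of a phase consists of its rounds of ages $x+1,\ldots,x+\ell$.

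\subsection{The Information Carried by a Window}

Consider a window $(x,\ell)$, and let $N=q\ell$ be its number of sites. We define two quantities.
\begin{itemize}
\item $F$ is $1/N$ times the expected number of probes that have their source in the window and are made by fillers after the window.
\item $Q$ is $1/L$ times the expected number of probes that have their source in the window and are made by a uniformly random test.
\end{itemize}
For positive reals $A$ and $B$, we define
\[
\Phi(A,B)=A\log(1+B/A)+B\log(1+A/B).
\]
This function is symmetric, and $\Phi(A,B)\le A\,(2+\log(1+B/A))$. Finally, we put $\gamma=(\log n)/(48w)$, so $\gamma=\Theta(1)$.

\begin{lemma}
\label{lem:window}
Consider a window with $N\ge L$ sites. Assume that the expected time for its jobs is at most $AN$. Assume also that the expected time for all later fillers, plus $N/L$ times the expected time for a random test, is at most $BN$. If $\Phi(A,B)\le\frac1{16}\log n$, then $F+Q\ge\gamma$.
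\end{lemma}
\begin{proof}
Let $J$ be a uniformly random residue class modulo $m/N$ in $\{1,\ldots,m\}$. It is a disjoint union of $N/L$ tests, and every test is equally likely to be among them. Run each of these tests separately, starting from the memory left by the last filler. Let $C_1$ be the set of cells written during the window. Let $C_2$ be the set of cells probed by the later fillers or by these tests. Then $\mathbb E|C_1|\le AN$ and $\mathbb E|C_2|\le BN$. In any one run, the first probe after the window to a cell of $C_1$ has its source in the window. Hence $\mathbb E|C_1\cap C_2|\le(F+Q)N$.

Let $S_1,S_2,\ldots$ be independent random sets of cells, each containing each cell independently with probability $A/(A+B)$. Let $\iota$ be the least index such that $S_\iota$ contains $C_1\setminus C_2$ and is disjoint from $C_2\setminus C_1$. Given $C_1$ and $C_2$, the index $\iota$ is geometric with mean at most $(1+B/A)^{|C_1|}(1+A/B)^{|C_2|}$. Jensen's inequality gives $\mathbb E\log\iota\le N\Phi(A,B)$.

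Form a \emph{message} that lists the cells of $C_1\cap C_2$ with their contents at the end of the window, and then gives $\iota$. Use $2w+1$ bits per cell, one bit to end the list, and at most $2\log\iota+1$ bits for $\iota$. This is a prefix-free code of expected length at most
\begin{equation}
\label{eq:length}
3w(F+Q)N+2N\Phi(A,B)+2.
\end{equation}

Now condition on everything except the labels of the window: the coins, the cuts, the other labels, $J$, and the sets $S_i$. We claim that the message determines the vector $(s(j))_{j\in J}$. Let $Z$ and $Z'$ be two labelings of the window with the same message, and consider a cell in $C_2(Z)$. If the cell is listed, then it has the same content at the end of the window under both labelings. If not, then it lies in $C_2(Z)\setminus C_1(Z)$, and hence outside $S_\iota$. Every unlisted cell of $C_1(Z')$ lies in $S_\iota$, so the cell is written under neither labeling. Again its contents agree.

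It follows that the later fillers, and the test jobs constructed for $Z$, make the same probes and receive the same answers after $Z'$ as after $Z$. These test jobs are longer than every filler, so they also form legal inputs after $Z'$. They are all rejected, and therefore $s_{Z'}(j)\le s_Z(j)$ for all $j$ in $J$, where the subscript names the labeling. Exchanging $Z$ and $Z'$ proves the claim.

It remains to bound the conditional entropy of this vector. The low $\log\ell$ bits of $\ell$ consecutive round numbers take every value once. So if we split $\{1,\ldots,m\}$ into $N$ equal intervals, each interval contains exactly one site of the window. Each also contains exactly one element of $J=\{j_1<\cdots<j_N\}$. With $j_0=0$, each range $(j_{i-1},j_i]$ contains at most two sites of the window, and together these ranges contain at least $N-1$ of them. Hence at least $(N-1)/2\ge N/4$ ranges contain a site. The vector determines the sum of the window's labels in each range. These sums are independent, and each nonempty sum has entropy at least $\log M\ge\log n$.

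Thus~\eqref{eq:length} is at least $(N/4)\log n$. Dividing by $N$ gives $3w(F+Q)\ge\frac18\log n-1\ge\frac1{16}\log n$.
\end{proof}

The random cut prevents an implementation from concentrating its effort on the windows that we examine. For any window, let $F^{\mathrm{in}}$ denote the part of $F$ that is due to fillers of the window's own phase. For any set $\mathcal W$ of windows of one phase, we define
\[
\omega(\mathcal W)=\max_{y\ge1}\ \sum_{(x,\ell)\in\mathcal W:\ y<x+\ell}\frac{\min(x,\ell,y)}{\ell}.
\]

\begin{lemma}
\label{lem:lag}
Assume that the expected time for a phase, if it is left uncut, is at most $uqR$. Then the round of any given age in $\{1,\ldots,R/2\}$ takes expected time at most $2uq$, and
\[
\sum_{\mathcal W}F^{\mathrm{in}}\le2u\,\omega(\mathcal W)
\]
for every set $\mathcal W$ of windows of the phase.
\end{lemma}
\begin{proof}
The execution of the cut phase is a prefix of the execution of the uncut phase, and $\tau$ is independent of the latter. Each round has the given age with probability at most $2/R$, which proves the first claim.

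Now consider a probe of the uncut execution that is made in round $i$ and has its source in round $i-y$. It counts toward $F^{\mathrm{in}}$ for the window $(x,\ell)$ exactly when
\[
1\le\tau-i\le x<\tau-i+y\le x+\ell.
\]
At most $\min(x,\ell,y)$ values of $\tau$ satisfy this condition, and none does unless $y<x+\ell$. When the probe counts, it has weight $1/(q\ell)$. Its expected contribution to the sum is therefore at most $2\omega(\mathcal W)/(qR)$. Summing over the probes proves the second claim.
\end{proof}

\section{Amortized versus Worst-Case Time}
\label{sec:trade}

In this section the number of tiers is unrestricted. For any integer $L$ with $1\le L\le n$ and any reals $1\le a\le t$, we call an implementation \emph{$(a,t,L)$-bounded} if, on every input, its total time is at most $an$ and its time on any $L$ or fewer consecutive jobs is at most $tL$. For $L=1$, this means amortized time $a$ and worst-case time $t$.

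\subsection{The Lower Bound}

\begin{theorem}
\label{thm:tradeLower}
Every $(a,t,L)$-bounded implementation satisfies $a\log(2t/a)=\Omega(\log(2n/L))$.
\end{theorem}
\begin{proof}
By rounding $L$ up and doubling $t$, we may assume that $L$ is a power of two. Since the left side is at least $1$, we may also assume that $L\le n/64$.

Use a single phase with $\lambda=1$, $\kappa=n$, $q=2L$, and $R=m/q$. Since $m>n/4$, Lemma~\ref{lem:lag} applies with $u=4a$. Let $b$ be the least power of two that is at least $2t/a$, and put $g=\lfloor\log_b(R/2)\rfloor$. Let $\mathcal W$ consist of the $(b-1)g$ disjoint windows
\[
(cb^i,\,b^i)\qquad(1\le c<b,\ \ 0\le i<g).
\]
For a given $y$, such a window contributes to $\omega(\mathcal W)$ only if $y<b^{i+1}$, and it then contributes at most $\min(1,y/b^i)$. Hence
\[
\omega(\mathcal W)\le(b-1)(1+1+b^{-1}+b^{-2}+\cdots)\le3(b-1).
\]

By the first claim of Lemma~\ref{lem:lag}, every window in $\mathcal W$ satisfies the two assumptions on time in Lemma~\ref{lem:window} with $A=8a$ and $B=9ab\ge8a(b-1)+t$. We have $\Phi(A,B)=O(a\log b)$. If $\Phi(A,B)>\frac1{16}\log n$, then $a\log b=\Omega(\log n)$.

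Otherwise $F+Q\ge\gamma$ for every window in $\mathcal W$. There is only one phase, so $F=F^{\mathrm{in}}$. The windows are disjoint, so their $Q$-values sum to at most $t\le a(b-1)$. Lemma~\ref{lem:lag} now gives
\[
\gamma(b-1)g\le24a(b-1)+a(b-1).
\]
Since $a\ge1$, it follows that $a=\Omega(g+1)$, and hence $a\log b=\Omega(\log(R/2))$. In both cases the theorem follows, because $b<4t/a$ and $R/2>n/(16L)$.
\end{proof}

\begin{corollary}
\label{cor:readOnly}
If an implementation leaves the memory unchanged whenever it rejects a job, then its total time is $\Omega(n\log n)$ on some input.
\end{corollary}
\begin{proof}
Suppose that the total time is always at most $an$, where $a\ge1$, and take $L=1$. After any filler sequence, we may present $m$ copies of a test job. All copies meet the same memory, so each takes time at most $an/m\le4a$. The proof of Theorem~\ref{thm:tradeLower} uses $t$ only as a bound on the time for a test. It therefore applies with $t=4a$ and gives $a=\Omega(\log n)$.
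\end{proof}

\subsection{A Matching Data Structure}

We combine two ideas of Zhao and Yuan with a tree of large degree. The ideas are to schedule accepted work as late as possible, and to consolidate the idle time that a rejected job has inspected.

\begin{theorem}
\label{thm:tradeUpper}
If $a\log(2t/a)\ge\log(2n/L)$, then there is an $(O(a),O(t),L)$-bounded implementation.
\end{theorem}
\begin{proof}
We maintain nonnegative integers $\Delta_0,\ldots,\Delta_m$. Initially $\Delta_0=0$ and $\Delta_j=d_j-d_{j-1}$, where $d_0=0$. To process a job $(j,p)$, we withdraw as much as possible, up to a total of $p$, from $\Delta_j,\Delta_{j-1},\ldots,\Delta_1$ in this order. If we obtain $p$, we accept. Otherwise we add the withdrawn amount to $\Delta_0$. If $\Delta_0$ is now at least $p$, we subtract $p$ from it and accept. If not, we reject.

Put $\hat s(i)=\Delta_0+\cdots+\Delta_i$, and let $X$ be the accepted set. The invariant is that $\hat s(i)=\max(s_X(d_i),\Delta_0)$ for all $i\ge1$, and that $\Delta_0$ is smaller than every future processing time. The rule accepts if and only if $\hat s(j)\ge p$, which by the invariant is equivalent to $s_X(d_j)\ge p$. On acceptance we have $\hat s(j)=s_X(d_j)$, and the rule replaces $\hat s$ by $\phi\circ\hat s$, with $\phi$ as in Lemma~\ref{lem:compose}. Since $\phi$ is nondecreasing and $\phi(\Delta_0)\le\Delta_0$, the invariant is preserved. On rejection, $\hat s(i)$ becomes $\max(\hat s(i),\hat s(j))$ and $\Delta_0$ becomes $\hat s(j)<p$. Again the invariant is preserved.

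Put $b=\lceil2t/a\rceil$ and $h=\lceil\log_b(2n/L)\rceil\le\lceil a\rceil$. Store $\Delta_1,\ldots,\Delta_m$ at the leaves of a fixed tree of height $h+1$ with $O(n)$ nodes. The root has at most $L$ children, and every other node has at most $b$. Each node stores the sum of its leaves. To set a whole subtree to zero, we mark its root as deleted.

To withdraw, follow the path toward leaf $j$ until reaching either that leaf or a deleted node. The remaining leaves of index at most $j$ are covered by leaf $j$, if it remains, and by the undeleted left siblings of the nodes on this path. Scan these nodes from right to left, deleting each node whose sum is less than the outstanding amount. If some node has a sufficient sum, continue in the same way among its undeleted children, and so on down to a leaf, which is decreased. The surviving nodes whose sums change, or that lose children, lie on two root-to-leaf paths.

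At a node with $f$ children, we can find the nearest undeleted child to the left of any position in constant time, while spending $O(f)$ time on all deletions together (compare~\cite{GT}). To do so, pack the flags of the undeleted children into $\lceil f/w\rceil$ words. Group each zero word with the nearest nonzero word on its left, or with a sentinel. Each word records its group, and each group records its leftmost word. When a word becomes zero, merge two groups by relabeling the smaller one. Since $w\ge\log f$, all relabeling takes $O(f)$ time.

Thus $z$ consecutive jobs take time $O(zh)$, plus time proportional to the total degree of the nodes at which they delete children. This is $O(zh+\min(n,\,L+zbh))$, which is $O(an)$ for $z\le n$ and $O(tL)$ for $z\le L$.
\end{proof}

\section{Dependence on the Number of Tiers}
\label{sec:tiers}

Throughout this section, $2\le k\le n$ and $\Lambda=\log n/\log k$.

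\subsection{The Lower Bound}

One phase with $k^{\Theta(1)}$ rounds spans only a $\Theta(1/\Lambda)$ fraction of the time scales between $1$ and $n$. We therefore use $\Theta(\Lambda)$ phases of rapidly decreasing size.

\begin{theorem}
\label{thm:tierLower}
If an implementation takes time at most $t$ per job on all inputs with at most $k$ tiers, then $t=\Omega(\log n/\log(2\Lambda))$.
\end{theorem}
\begin{proof}
If $\log k<\sqrt{\log n}$, then $\log(2\Lambda)\ge\frac12\log\log n$, and the claim follows from Lemma~\ref{lem:two}. So assume that $\log k\ge\sqrt{\log n}$. We may also assume that $1\le t\le\log n$.

Let $R=\kappa$ be the largest power of two that is at most $k^{1/10}$. Then $R$ exceeds every fixed power of $\log n$. Put $\lambda=\lceil\log n/\log R\rceil$. Thus $\lambda\ge10$, $\lambda=\Theta(\Lambda)$, and $n\le R^\lambda\le nR$. Take $L=1$ and $P=\lfloor\lambda/5\rfloor$. We use phases numbered $f=P,P-1,\ldots,1$, in this order, where phase $f$ has parameters $q=R^{2f}$ and $R$.

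Even without cuts, the number of fillers is at most
\[
2\lambda R^{2P+1}\le2\lambda R^{\lambda/2}\le2\lambda\sqrt{nR}\le m.
\]
The number of tiers, including that of one test job, is at most $PR\cdot\lambda\kappa+1\le\lambda^2R^2\le k$. So every input considered in Section~\ref{sec:hard} has at most $k$ tiers.

Let $b$ be the power of two in $[\lambda^2,2\lambda^2)$, and put $g=\lfloor\log_b(R/4)\rfloor=\Theta(\log R/\log\lambda)$. In each phase, let $\mathcal W$ consist of the windows
\[
(2b^{i-1},\,b^i)\qquad(1\le i\le g).
\]
They are disjoint because $2b^{i-1}+b^i\le2b^i$. For a given $y$, such a window contributes to $\omega(\mathcal W)$ only if $y<2b^i$, and it then contributes at most $\min(2/b,\,y/b^i)$. Hence $\omega(\mathcal W)\le6/b$. Lemma~\ref{lem:lag}, with $u=\lambda t$, shows that in each phase
\begin{equation}
\label{eq:inphase}
\sum_{\mathcal W}F^{\mathrm{in}}\le12\lambda t/b\le12t/\lambda.
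\end{equation}
The phases that follow a phase with parameter $q$ have at most $2\lambda q/R$ fillers, and take time at most $2\lambda tq/R=o(q)$. Hence $F=F^{\mathrm{in}}+o(1)$, uniformly over all $Pg$ windows.

Each of these windows satisfies the two assumptions on time in Lemma~\ref{lem:window} with $A=\lambda t$ and $B=3t$. Indeed, after division by $N$, the rest of its phase contributes at most $2\lambda t/b\le t$, the later phases contribute $o(1)$, and the test contributes at most $t$. By the symmetry of $\Phi$, we have $\Phi(A,B)=O(t\log\lambda)$. If $\Phi(A,B)>\frac1{16}\log n$, we are done.

Otherwise $F+Q\ge\gamma$ for all $Pg$ windows. These windows are disjoint and their $Q$-values refer to the same final job, so the $Q$-values sum to at most $t$. With~\eqref{eq:inphase}, this gives
\[
(\gamma-o(1))\,Pg\le12Pt/\lambda+t\le4t.
\]
Finally, $Pg=\Theta(\lambda\log R/\log\lambda)=\Theta(\log n/\log(2\Lambda))$.
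\end{proof}

\subsection{A Data Structure for a Block of Jobs}

For the rest of this section, put
\[
b=\max\bigl(2,\lfloor\Lambda^{1/5}\rfloor\bigr),\qquad h=\lceil\log^{2/3}n\rceil,\qquad K=b^h,\qquad r=\lceil\log_Kn\rceil.
\]
Our target is $\log_bn=\Theta(\log n/\log(2\Lambda))$. Since $b\le2\Lambda$ and $b=O(\log^{1/5}n)$, we have
\begin{equation}
\label{eq:params}
rh+bh+b\log_bk=O(\log_bn),\qquad b\le h,\qquad bh\log b=o(w).
\end{equation}

The next lemma supplies the quantities needed in Lemma~\ref{lem:compose}. Its nodes carry the analogues of the two auxiliary fields of~\cite{MP}. Small counters are packed into a word, as in the partial-sums structures of~\cite{Dietz,PD}.

\begin{lemma}
\label{lem:block}
For any $\ell\ge1$, there is a data structure that receives up to $K$ batches of $\ell$ jobs each, and at most $n$ jobs in all, with the following properties. Each job $\alpha$ comes with a one-word integer $\beta(\alpha.d)$ that depends only on its deadline, and $Y$ denotes the set of jobs received so far.
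\begin{enumerate}
\item Between batches, given any $d$, it returns $W_Y(d)$ and $\min_{\alpha\in Y:\,\alpha.d>d}\bigl(\beta(\alpha.d)-W_Y(\alpha.d)\bigr)$ in $O(h)$ time.
\item Each batch takes $O(bh\ell)$ time.
\item If all of the jobs have the same processing time, then all batches together take $O(hK\ell)$ time.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Representation.} Order the jobs by deadline, breaking ties by arrival, and put first a sentinel with deadline $0$, processing time $0$, and $\beta=+\infty$. The jobs are the leaves of a list of trees of height $h$. Initially there is one tree, a path ending at the sentinel. A new leaf is attached to the parent of its predecessor. A node that reaches $2b$ children is split into two nodes with $b$ children each, and a split root becomes two adjacent roots. At any height with more than one node, every node has at least $b$ children. So there are at most $\ell+1$ roots, and the number of splits is linear in the number of jobs.

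We locate leaves with the dictionary of Andersson and Thorup~\cite{AT}. It supports insertion and predecessor search on up to $n$ one-word keys in deterministic worst-case time $O(\sqrt{\log n/\log\log n})$, which is $O(h)$.

Each node $u$ stores its parent, its position among its siblings, and two values. The value $u.x$ is the total processing time below $u$. The value $u.y$ is the minimum, over the leaves $\alpha$ below $u$, of $\beta(\alpha.d)$ minus the total processing time of the leaves below $u$ up to and including $\alpha$. If $u$ has children $u_1,\ldots,u_f$, put
\[
\Sigma_i=u_1.x+\cdots+u_i.x,\qquad v_i=u_i.y-\Sigma_{i-1}.
\]
Then $u.x=\Sigma_f$ and $u.y=\min_iv_i$. We represent $\Sigma_i$ as $\Sigma_i^0+p_uc_i$, where $p_u$ and the $\Sigma_i^0$ are stored explicitly. The counters $c_i$ will be at most $(2b)^h$, so by~\eqref{eq:params} they fit together in one word.

Call $i$ a \emph{record} if $v_i<v_{i'}$ for all $i'>i$. Node $u$ stores its records as a bit mask. The value $\min_{i'\ge i}v_{i'}$ is attained at the first record at or after $i$, so it is available in constant time.

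\emph{Insertion.} After attaching a job with processing time $p$, we treat its ancestors from the bottom up. If an ancestor $u$ has gained a child, results from a split, or has $p_u\ne p$, we \emph{refresh} it; both halves of a split node are refreshed. A refresh sets $p_u=p$, clears the counters, and recomputes everything else from the children in $O(b)$ time.

Otherwise, suppose that the new job lies below $u_i$. We increment $c_i,\ldots,c_f$ with one addition. The values $v_{i+1},\ldots,v_f$ all drop by $p$, so the records after $i$ do not change. We can then decide in constant time whether $i$ is a record. The values $v_1,\ldots,v_{i-1}$ are unchanged, and $\mu=\min_{i'\ge i}v_{i'}$ has not increased. So no index before $i$ becomes a record, and an old record before $i$ is lost exactly when its value is at least $\mu$. The values of these old records increase from left to right. We therefore clear them from right to left, stopping at the first survivor. Finally, we update $u.x$ and $u.y$.

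After each batch we scan the roots in $O(\ell)$ time. At each root $u$ we store the total processing time $u.z$ of the earlier trees, and the minimum of $u'.y-u'.z$ over the later roots $u'$.

\emph{Analysis.} An insertion spends $O(b)$ time at each height, which proves~(2). If all processing times are equal, the refreshes number one per insertion, $O(1)$ per split, and $h$ for the initial path. They cost $O(bK\ell)$ in all. The clearing of a record is charged to the step that created it. The remaining work is $O(h)$ per job. Since $b\le h$, this proves~(3).

For~(1), find the last leaf with deadline at most $d$, and walk down the path from its root while accumulating the processing time to the left of the path. This yields $W_Y(d)$. The later leaves are covered by the later roots and by one suffix of the children of each node on the path. So $O(h)$ constant-time steps yield the minimum, over the later leaves $\alpha$, of $\beta(\alpha.d)$ minus the processing time of all leaves up to and including $\alpha$. Among leaves with a common deadline, the last has the smallest such value, namely $\beta(\alpha.d)-W_Y(\alpha.d)$. Hence this is the required minimum.
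\end{proof}

\subsection{A Matching Implementation}

We arrange the accepted jobs in blocks by time of arrival, and load the blocks in the background, in the spirit of~\cite{OvL}. The SJF order guarantees that at each scale fewer than $k$ blocks miss the better bound of Lemma~\ref{lem:block}(3). All scales may be expensive at the same moment, so we let them share one time budget.

\begin{theorem}
\label{thm:tierUpper}
There is an implementation that takes worst-case time $O(\log n/\log(2\Lambda))$ per job on all inputs with at most $k$ tiers.
\end{theorem}
\begin{proof}
Number the accepted jobs $1,2,\ldots$, and let $s_\tau$ be the slack function of the first $\tau$ of them. An \emph{$i$-block} is an interval of the form $(cK^i,(c+1)K^i]$, where $c\ge0$ is an integer.

\emph{Tasks.} Let $0\le i<r$. For each $(i+1)$-block $I=(\sigma,\sigma+K^{i+1}]$, we keep two copies of the structure of Lemma~\ref{lem:block}, with $\ell=K^i$ and $\beta=s_\sigma$. They are created when first needed, and their batches are the $i$-blocks contained in $I$. The $c$th of these $i$-blocks gives rise to a \emph{task of level $i$}, which inserts batch $c-1$ (if $c>1$) and then batch $c$ into copy $c\bmod2$. That copy then holds batches $1,\ldots,c$, and the next task does not disturb it.

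The \emph{period} of the task for an $i$-block is the following $i$-block. After each acceptance, we spend $C\log_bn$ steps on the unfinished tasks whose periods contain the accepted job, always preferring the lowest level. Here $C$ is a sufficiently large constant. We show below that every task finishes within its period.

\emph{Deciding a job.} Suppose that $\tau<n$ jobs have been accepted and that a job with deadline $d$ arrives. Put $\tau_i=\max(0,(\lfloor\tau/K^i\rfloor-1)K^i)$, so that
\[
0=\tau_r\le\tau_{r-1}\le\cdots\le\tau_0=\max(0,\tau-1).
\]
The tasks for the $i$-blocks ending at or before $\tau_i$ have finished, and at most one further task of level $i$ has begun. The interval $(\tau_{i+1},\tau_i]$ starts at a multiple of $K^{i+1}$ and is shorter than $2K^{i+1}$. It is therefore a union of at most two \emph{pieces of level $i$}, each of which is a prefix of an $(i+1)$-block and is exactly the content of an idle copy.

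For a piece $(\sigma,\sigma']$, Lemmas~\ref{lem:compose} and~\ref{lem:block}(1) compute $s_{\sigma'}(d)$ from $s_\sigma(d)$ in $O(h)$ time. We start from $s_0(d)=d$ and pass through the pieces in order. If $\tau\ge1$, we then apply the function $\phi$ of job $\tau$, whose parameters were saved when that job was accepted. This gives $s_\tau(d)$, and hence the decision, in $O(rh)$ time.

If the job is accepted, we must save its $\beta$-values. For level $i$ we need $s_\sigma(d)$, where $\sigma=\lfloor\tau/K^{i+1}\rfloor K^{i+1}$. A piece of level at most $i$ lies within one $(i+1)$-block, and a piece of higher level ends at or before $\tau_{i+1}\le\sigma$. So no piece straddles $\sigma$, and $s_\sigma(d)$ is one of the values just computed.

\emph{Tasks finish on time.} Suppose not, and consider a task that is among the first to miss the end of its period. Let $i$ be its level and let $V$ be its period. Since blocks are nested, all $CK^i\log_bn$ background steps during $V$ went to this task or to tasks of lower level whose periods lie in $V$. The task itself needs $O(bhK^i)$ steps.

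Fix a level $i'<i$, and put $z=i-i'-1$. The tasks of level $i'$ with periods in $V$ belong to at most $2K^z$ different $(i'+1)$-blocks. Call such a block \emph{mixed} if its jobs do not all have the same processing time. The jobs arrive in SJF order, so fewer than $k$ of these blocks are mixed. By Lemma~\ref{lem:block}, all tasks of a mixed block together need $O(bhK^{i'+1})$ steps, and all tasks of any other block need $O(hK^{i'+1})$ steps. Level $i'$ therefore needs
\[
O\bigl(hK^i+bhK^i\min(1,k/K^z)\bigr)
\]
steps during $V$. Now $\sum_{z\ge0}\min(1,k/K^z)=O(1+\log_Kk)$, and $h\log_Kk=\log_bk$. By~\eqref{eq:params}, the total demand during $V$ is
\[
O\bigl(K^i(rh+bh+b\log_bk)\bigr)=O(K^i\log_bn).
\]
This is a contradiction if $C$ is large enough. Hence the implementation is correct, and each job takes $O(rh+\log_bn)=O(\log_bn)$ time.
\end{proof}

This implementation makes no use of the advance list of deadlines. So~\eqref{eq:main} is also the optimal time when each deadline is revealed only with its job.

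\section{Concluding Remarks}
\label{sec:concs}

For online, zero-error implementations, the search tree of Menezes and Plaxton is optimal in three respects. Its worst-case time cannot be improved on general inputs. Its total time cannot be improved while keeping that worst-case time. Nor can its total time be improved while keeping read-only rejections. The worst-case time does improve when there are $n^{o(1)}$ tiers, and the total time drops to $O(n)$, given the list of deadlines, if both guarantees are abandoned.

Our lower bounds concern the feasibility queries, and do not apply to algorithms that see all jobs at once. We have not determined the optimal worst-case time for a single tier, which lies between constant and $O(\log\log n)$. We also do not know whether a constant probability of error on each job permits faster implementations, since the proof of Lemma~\ref{lem:window} needs all of its rejections to be correct.

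\appendix

\section{The Case of Two Tiers}
\label{sec:two}

The following lemma adapts the chronogram method of~\cite{FS,HR}. We give a full proof because our inputs permit only insertions, followed by a single threshold query.

\begin{lemma}
\label{lem:two}
If an implementation takes time at most $t$ per job on all inputs with at most two tiers, then $t=\Omega(\log n/\log\log n)$.
\end{lemma}
\begin{proof}
Assume that $t\le\log n$, and use the deadlines of Section~\ref{sec:hard}. Let $b$ be the power of two in $[\log^3n,2\log^3n)$, and put $g=\lfloor\log_b(m/2)\rfloor$. All fillers have processing time $1$. They come in \emph{epochs} of sizes $b^g,b^{g-1},\ldots,b$, in this order. In the epoch of size $N$, split $\{1,\ldots,m\}$ into $N$ equal intervals, and let the $i$th filler be $(\xi_i,1)$, with $\xi_i$ chosen independently and uniformly from the $i$th interval. The input ends with the job $(j,s(j)+\varepsilon)$, where $j\in\{1,\ldots,m\}$ and $\varepsilon\in\{0,1\}$ are independent and uniform.

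Fix an epoch of size $N$, and let $\pi$ be the probability that the final job makes a probe with its source in this epoch. It suffices to show that $\pi\ge1/8-o(1)$, since summing over the epochs then gives $t=\Omega(g)$.

Let $\mathcal C$ consist of the coins and the other epochs. Let $\mathcal M$ list the cells written during later epochs, with their contents after the last filler. The later epochs have at most $2N/b$ jobs, so the entropy of $\mathcal M$ is at most $(2w+1)\cdot2tN/b+1=o(N)$. The $\xi_i$ are independent of each other and of $\mathcal C$. Hence the mutual informations satisfy
\[
\sum_iI(\xi_i;\mathcal M,\mathcal C)\le H(\mathcal M)=o(N).
\]
By Pinsker's inequality, the joint law of $\xi_i$ and $(\mathcal M,\mathcal C)$ has total variation distance $o(1)$ from the product of their laws, on average over $i$.

If $j$ lies in the $i$th interval, then $s(j)=c_j-\mathbf 1[\xi_i\le j]$, where $c_j$ is determined by $j$ and $\mathcal C$. The job $(j,c_j)$ is rejected exactly when $\xi_i\le j$, and it is the final job for one of the two values of $\varepsilon$. Simulate this job on the memory as it stood before the epoch, overwritten by $\mathcal M$. This gives a guess for $\mathbf 1[\xi_i\le j]$ that depends only on $j$, $\mathcal M$, and $\mathcal C$; if the simulation does not halt, guess $0$. The guess is correct unless the true execution of $(j,c_j)$ makes a probe with its source in the epoch. So it is wrong with probability at most $2\pi$.

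On the other hand, let $\ell=m/N$, which is even. If $j$ is the $z$th point of its interval, then a guess that is independent of $\xi_i$ is wrong with probability at least $\min(z/\ell,1-z/\ell)$. The average of this quantity over $z=1,\ldots,\ell$ is $1/4$. Hence $2\pi\ge1/4-o(1)$.
\end{proof}

\end{document}
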